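# Symmetric Textures Need Not Have Local Steerable Generators: A Dichotomy for Finite-to-One Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A steerable CNN turns independent pixel noise into a random image with a symmetric law. We study the converse: if a conventional network generates a symmetric law, can a steerable one do so with a comparable receptive field? In general it cannot. We construct a gray-scale law on the square grid which is invariant under all grid symmetries and is generated exactly with a $5\times5$ receptive field. Any generator that commutes with translations and with one nontrivial rotation or reflection of the grid needs receptive radius of order $L$ to approximate this law in total variation on a window of radius $L$. We then solve the problem, on lattices of any dimension $d\ge2$, for *tame* laws. These arise from a locally encodable latent field through a finite-to-one map whose preimages can be computed locally. Every tame symmetric law determines an extension of the grid's symmetry group by a finite group. The required radius is at most polylogarithmic in $L$ if the extension splits, and linear if it does not. Generators equivariant under the extended group always achieve polylogarithmic radius.

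## 1 Introduction

Steerable CNNs [1, 2, 3] build the symmetries of a task into every layer. For planar images, Weiler and Cesa [1] solved the kernel constraint for all subgroups of $\mathrm O(2)$ and all field types. They also introduced group restriction, which lowers the symmetry of a network when the data has less of it. Behind this program stands the expectation that a symmetry which *is* present in the data can be imposed without loss.

For deterministic targets and finite groups this expectation is justified by averaging over the group, which preserves the receptive field; see [4]. For generative models the target is a probability law. An equivariant network maps invariant noise to an invariant law [5], but averaging a generator changes the law that it produces. Representation theorems for symmetric laws [6, 7] supply equivariant samplers without controlling their locality. For a convolutional model, locality determines the depth needed to produce a large image.

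In this work we show that equivariance can destroy locality, even if the data is exactly symmetric. For every grid we construct a symmetric law with a conventional generator of fixed radius, while every generator with a nontrivial point symmetry needs a radius proportional to the window. Depth, width, field types and nonlinearities play no role in this bound.

Our main result determines when this happens within the class of tame laws. This class contains convolutional coupling flows and, in the plane, all linear generators over finite fields. We prove that each symmetry of a tame law lifts to its latent field, and that the lifts form an extension of the symmetry group. A steerable generator of small radius exists if and only if this extension splits. The criterion identifies exactly which group restrictions restore locality. Alternatively, locality is restored by using representations of the extended group, such as fields of half-integer frequency.

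The closest earlier work that we know is Holroyd's symmetrization of finitely dependent colorings [8]. It converts a translation-equivariant construction into an isometry-equivariant one, preserving the coloring constraint but not the law. Dym, Lawrence and Siegel [9] find obstructions to continuous canonicalization, whereas our generators may be discontinuous. The lower bounds of [10] concern local generators in general and do not involve a point symmetry.

Several of our tools have older roots. The lifting argument adapts the triviality of cocycles on higher-dimensional shifts [11]; see also [12]. The sampler is a form of coupling from the past [13, 14]. Running a local rule on a glued space is familiar from distributed computing [15]. In physics, our extension is analogous to symmetry fractionalization [16], the gluing to gauging a spatial symmetry [17], and local encodability to local reversibility [18].

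## 2 Steerable generators for symmetric textures

Sections 2.1 to 2.3 fix the setting. The following subsections state the main results, which are proven in Appendices A to D.

### 2.1 Symmetries of the pixel grid

Let $d\ge2$ and let $G\le\mathrm{GL}(d,\mathbb Z)$ be finite. The main example is the group $G=\mathrm D_4$ of the square grid. Hexagonal and voxel grids are included as well. We fix a $G$-invariant Euclidean norm and write $B(p,n)$ for the set of sites within distance $n$ of $p$. For $H\le G$ we put $\Gamma_H=\mathbb Z^d\rtimes H$, and $\Gamma=\Gamma_G$.

An image is a map $x:\mathbb Z^d\to V$, where $V$ carries a finite-dimensional representation $\rho$ of $G$. An element $\gamma\in\Gamma$ with linear part $g$ acts by
$$(\gamma x)_p=\rho(g)\,x_{\gamma^{-1}p}.$$
A *texture* is a $\Gamma$-invariant probability law $\mu$ on images.

### 2.2 Steerable generators

Let $U=(U_\gamma)_{\gamma\in\Gamma_H}$ be independent uniform variables, on which $\Gamma_H$ acts by left translation of the index. This is a regular feature field of noise, with $U_\gamma$ located at the site $\gamma0$. An *$H$-steerable generator of radius $R$* is a Borel map $F$ from noise to images such that

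- $F(U)_p$ depends only on the noise located in $B(p,R)$, and
- $F(\gamma U)=\gamma F(U)$ almost surely for all $\gamma\in\Gamma_H$.

For $H=\{e\}$ we call the generator *conventional*. We freely use that one uniform variable encodes countably many independent ones.

The definition covers every $H$-steerable CNN of stride one whose input consists of i.i.d. pixels with an $H$-invariant law. To produce such a pixel from $U$, give the indices at its site random priorities. The winning index draws a sample and transforms it by its linear part. Iterative samplers with fresh noise in each step are covered too, with $R$ the sum of the radii of all steps.

Conversely, the function which computes $F(U)_0$ is a limit in probability of ReLU networks with one hidden layer. Averaging these over $H$ gives regular steerable CNNs of radius $R$ which converge to $F$ in probability at each pixel.

For $L\ge1$ and $0<\delta<1$, let $R_H(L,\delta)$ be the least integer radius of an $H$-steerable generator whose law on $B(0,L)$ is within total variation distance $\delta$ of $\mu$.

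### 2.3 Tame textures

A *field* is a family of random variables indexed by $\mathbb Z^d$ with values in a standard Borel space. A sequence $\varepsilon_n$ is *negligible* if $\varepsilon_n\le C\exp(-n^c)$ for some $c,C>0$.

A map $T$, applied to a field $Z$, is *quasi-local* if each $(TZ)_p$ agrees with a function of $Z|_{B(p,n)}$ except with a probability that is negligible in $n$, uniformly in $p$. Maps with a finite receptive field are quasi-local. By a union bound, so are compositions of quasi-local maps. We identify maps which agree almost surely.

**Encodable fields.** A stationary field $Z$ is *encodable* if there are an i.i.d. field $\xi$, independent of $Z$, and translation-equivariant quasi-local maps $E$ and $D$ such that
$$W=E(Z,\xi)\ \text{ is i.i.d.}\qquad\text{and}\qquad D(W)=Z.$$
Thus $Z$ has a generator $D$ and a possibly randomized encoder $E$.

**Foldings.** A translation-equivariant quasi-local map $X=\pi(Z)$ is a *folding of degree $m$* if the following conditions hold.

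1. The conditional law of $Z$ given $X$ consists almost surely of exactly $m$ atoms. We call them the *sheets* over $X$.
2. Except with negligible probability, the sheets have $m$ distinct restrictions to $B(0,n)$, and the set of these restrictions equals a given function of $X|_{B(0,2n)}$.

A texture is *tame* if it is the law of a folding of an encodable field. None of the maps $E$, $D$ and $\pi$ is assumed to respect rotations or reflections. Only the final law is symmetric.

### 2.4 Lifting symmetries to the latent field

Let $X=\pi(Z)$ have a tame law $\mu$. A *lift* of $\gamma\in\Gamma$ is a map $T$ such that $TZ$ is almost surely a sheet over $\gamma X$, and $TZ$ is a quasi-local function of the moved field $(Z_{\gamma^{-1}p})_p$.

**Theorem 1.** *Let $\mu$ be a tame texture, given by a folding of degree $m$. Every $\gamma\in\Gamma$ has exactly $m$ lifts, and each preserves the law of $Z$. The pairs $(\gamma,T)$ form a group $\widetilde\Gamma$ with an exact sequence*
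$$1\longrightarrow K\longrightarrow\widetilde\Gamma\longrightarrow\Gamma\longrightarrow1,\qquad |K|=m. \tag{1}$$
*The sheets over $X$ form the orbit $KZ$. Up to isomorphism, the extension depends only on $\mu$.*

We say that (1) *splits over $H$* if some subgroup of $\widetilde\Gamma$ is mapped isomorphically onto $\Gamma_H$. This holds for $H=\{e\}$, because shifts of $Z$ lift the translations. It can fail for larger $H$. For instance, all lifts of a half turn may have order four.

### 2.5 General solution for tame textures

**Theorem 2.** *Let $\mu$ be a tame texture and let $H\le G$.*

*(a) If (1) splits over $H$, there is a constant $C$ such that, for all $L$ and $\delta$,*
$$R_H(L,\delta)\le C\log^C(3L/\delta).$$

*(b) If (1) does not split over $H$, then for every fixed $\delta\in(0,1)$,*
$$R_H(L,\delta)=\Theta(L)\qquad\text{as }L\to\infty.$$

For (a), we repeatedly encode the latent field, replace the code in a large ball by fresh noise, and decode. Each such move preserves the law and erases the interior of the ball. A splitting lets us perform the moves at random positions and in random orientations, which makes the procedure equivariant.

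For (b), we run a supposed generator on a two-dimensional complex with fundamental group $\Gamma_H$. If its outputs resemble $\mu$ on each triangle, their sheets glue to a covering of the complex, and this covering yields a splitting.

### 2.6 Group restrictions and extensions

A network restricted to $H$ in the sense of [1] is $H$-steerable as a whole. For tame textures, Theorem 2 therefore shows that a restriction can only restore locality if the extension splits over $H$, and that every such $H$ admits a generator of small radius. Restriction may thus be necessary although the data has the full symmetry.

The second remedy is to enlarge the group. Define a *$\widetilde\Gamma$-steerable generator* as in Section 2.2, with noise indexed by $\widetilde\Gamma$, which acts on sites and images through $\Gamma$.

**Theorem 3.** *Every tame texture is approximated on $B(0,L)$ to total variation distance $\delta$ by a $\widetilde\Gamma$-steerable generator of radius at most $C\log^C(3L/\delta)$.*

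If $\widetilde\Gamma=\mathbb Z^d\rtimes\widetilde G$, this amounts to admitting representations of $\widetilde G$ as types of the noise and of the hidden fields.

## 3 Examples

### 3.1 Convolutional flows

A finite composition of convolutional coupling layers [19] and invertible $1\times1$ convolutions has an inverse with finite receptive field. Its output on i.i.d. noise is encodable, so we may take $\pi$ to be the identity. Then $K$ is trivial and (1) splits. Consequently, whenever such a flow generates a $\Gamma$-invariant law, this law has $G$-steerable generators of polylogarithmic radius. No layer of the flow needs to be steerable.

### 3.2 Linear generators over finite fields

Let $d=2$, let $\mathbb F$ be a finite field, and let $X$ be a finite-range linear convolution of uniform i.i.d. noise in $\mathbb F^a$. We show that $X$ has the law of a folded i.i.d. field. Theorems 1 to 3 hence apply to every texture which has this form after relabeling its pixel values.

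Put $\mathcal R=\mathbb F[t_1^{\pm1},t_2^{\pm1}]$. The finite linear combinations of entries of $X$ form a submodule $M$ of $\mathcal R^a$. Since $\mathcal R$ is regular of dimension two, the double dual $M^{**}$ is projective and $M^{**}/M$ is finite. Finitely generated projective modules over a Laurent polynomial ring over a field are free [20].

Expanding the channels of $X$ in a basis of $M^{**}\cong\mathcal R^k$ defines a linear convolution $\pi$ of a uniform i.i.d. field $Z$ in $\mathbb F^k$. The fields $\pi(Z)$ and $X$ are uniform subject to the same linear relations, so they have the same law. The kernel of $\pi$ is dual to $M^{**}/M$, and the sheets form a coset of this finite group.

Some $t_1^\ell-1$ and $t_2^\ell-1$ annihilate $M^{**}/M$. Hence the differences $Z_{p+\ell e_i}-Z_p$ are local functions of $\pi(Z)$, and each sheet is propagated locally from its values on one $\ell\times\ell$ block. The possible values on this block are specified by finitely many elements of $M$. This verifies the second folding condition.

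### 3.3 Textures with a prescribed extension

**Theorem 4.** *Let $1\to K\to\widetilde G\to G\to1$ be any extension of finite groups. There is a tame gray-scale texture, that is, one with $V=\mathbb R$ and $\rho=1$, which is generated exactly by a conventional generator of finite radius and has $\widetilde\Gamma=\mathbb Z^d\rtimes\widetilde G$.*

*For every $G$, the extension can be chosen so that $R_H(L,\delta)=\Theta(L)$ for all nontrivial $H\le G$ and all fixed $\delta\in(0,1)$. For $G=\mathrm D_4$, degree $m=2$ and a $5\times5$ receptive field suffice.*

*Proof.* Let $Z_p$ be uniform on $\widetilde G$ and $s_p$ uniform on $[0,1)$, all independent. Let $N\subset\mathbb Z^d$ be a finite $G$-invariant set containing $0$ and the standard basis. Define
$$A_p=K\cdot(Z_{p+e})_{e\in N}\ \in\ \mathcal A:=K\backslash\widetilde G^{\,N},$$
where $K$ multiplies all entries from the left. The group $G$ acts on $\mathcal A$ by $g\cdot K(z_e)_e=K(\tilde g z_{g^{-1}e})_e$, where $\tilde g$ is any preimage of $g$.

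Choose $u\in\mathbb Z^d$ with trivial stabilizer in $G$. Let $g_p$ be the element $g\in G$ which maximizes $s_{p+gu}$. With an injection $\iota:\mathcal A\to\mathbb Z$, put
$$X_p=s_p+\iota\big(g_p^{-1}A_p\big).$$
This is a conventional generator. For $\mathrm D_4$ we can take the $3\times3$ window for $N$ and $u=(2,1)$, which gives a $5\times5$ receptive field.

From $X$ we locally recover $s$, then $g_p$, and then $A_p$. Neighboring patches overlap and $K$ acts freely on $\widetilde G$. Hence $A$ determines $Z$ on any connected region up to a single element of $K$. So $(Z,s)\mapsto X$ is a folding of degree $|K|$.

For $\gamma$ with linear part $g$, consider the $|K|$ maps
$$(Z_p,s_p)_p\ \mapsto\ (\tilde gZ_{\gamma^{-1}p},\,s_{\gamma^{-1}p})_p .$$
They preserve the latent law. They replace $g_p$ by $g\,g_{\gamma^{-1}p}$ and $A_p$ by $gA_{\gamma^{-1}p}$, and therefore move $X$ as a scalar field. Thus the law of $X$ is invariant, these maps are the lifts of $\gamma$, and $\widetilde\Gamma=\mathbb Z^d\rtimes\widetilde G$. This extension splits over $H$ exactly if $\widetilde G\to G$ does.

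It remains to find an extension which splits over no subgroup of prime order. Write $G=\mathcal F/\mathcal N$ with $\mathcal F$ free of finite rank. Let $\mathcal N'$ be generated by the commutators and $|G|$-th powers of elements of $\mathcal N$, and let $\widetilde G$ be the finite group $\mathcal F/\mathcal N'$. Suppose $H\le G$ has prime order $q$. Its preimage in $\mathcal F$ is free, so the map from this preimage to $H\cong\mathbb Z/q$ lifts to $\mathbb Z/q^2$. The lift sends $\mathcal N$ into $q\mathbb Z/q^2\mathbb Z$ and therefore kills $\mathcal N'$. A splitting over $H$ would now split $\mathbb Z/q^2\to\mathbb Z/q$, which is impossible.

For $\mathrm D_4$ we can instead use the generalized quaternion group $Q_{16}$. Its quotient by the center is $\mathrm D_4$, and its only involution is central. Theorem 2(b) completes the proof. ∎

Table 1 lists four textures of degree two. All of them have the full symmetry of the square grid, yet they admit different equivariance groups.

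| $\widetilde G$ | $\{e\}$ | $\mathrm D_1$ | $\mathrm C_2,\ \mathrm C_4$ | $\mathrm D_2,\ \mathrm D_4$ |
|---|---|---|---|---|
| $\mathrm D_4\times\mathbb Z/2$ | ✓ | ✓ | ✓ | ✓ |
| $\mathrm D_8$ (order 16) | ✓ | ✓ | $\Theta(L)$ | $\Theta(L)$ |
| $\{(g,k)\in\mathrm D_4\times\mathbb Z/4:\det g=(-1)^k\}$ | ✓ | $\Theta(L)$ | ✓ | $\Theta(L)$ |
| $Q_{16}$ | ✓ | $\Theta(L)$ | $\Theta(L)$ | $\Theta(L)$ |

*Table 1: The radius $R_H(L,\delta)$ for subgroups $H\le\mathrm D_4$. A check mark means at most polylogarithmic. In the second row, both lifts of the half turn have order four. In the third row, this holds for the reflections.*

In the second row, the additional field types of Theorem 3 have angular frequencies $\frac12$ and $\frac32$. Note also that kernels which are steerable under $\mathrm C_8$, $\mathrm D_{16}$, $\mathrm{SO}(2)$ or $\mathrm O(2)$ remain exactly $\mathrm C_4$-steerable when sampled on the square grid. The lower bounds for $\mathrm C_4$ thus apply to stride-one networks built from them.

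## 4 Conclusions

The symmetry of an image law does not guarantee a symmetric local generator, even when a conventional local generator exists. For tame laws, the only obstruction to polylogarithmic radius is a group extension determined by the law. It can be avoided by restricting to a subgroup over which it splits, or by admitting representations of the extended group.

Our results concern exact grid symmetries and receptive fields. We do not bound the width of the networks, and we do not know whether constant radius suffices in the split case when the original generator has finite radius. The classification of textures which are not tame remains open.

---

# Appendix

## A Triviality of sheets over encodable fields

**Lemma A.1.** *Let $W$ be an i.i.d. field, let $\Omega$ be an independent random variable, and let $\sigma(W,\Omega)$ take finitely many values. Suppose that for each $\varepsilon>0$ there are disjoint sets of sites $A_1,A_2$ and functions $\sigma_j(W|_{A_j},\Omega)$ with $\mathbb P(\sigma\ne\sigma_j)\le\varepsilon$. Then $\sigma$ is almost surely a function of $\Omega$.*

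*Proof.* Given $\Omega$, the variables $\sigma_1$ and $\sigma_2$ are independent. Hence
$$1-2\varepsilon\le\mathbb P(\sigma_1=\sigma_2)\le\mathbb E\max_s\mathbb P(\sigma_1=s\mid\Omega).$$
So $\sigma$ agrees with a function of $\Omega$ with probability at least $1-3\varepsilon$. ∎

Fix a folding of degree $m$ with output law $\mu$. Its sheets are defined over $\mu$-almost every image, and therefore over any random image with law $\mu$.

**Lemma A.2.** *Let $Y$ be encodable, and let $\Phi$ be a quasi-local map such that $\Phi(Y)$ has law $\mu$. There are exactly $m$ quasi-local maps $T$ for which $TY$ is almost surely a sheet over $\Phi(Y)$. Together they enumerate the sheets.*

*Proof.* In Steps 1 to 4 we assume that $Y=W$ is i.i.d.

**Step 1: Local matchings.** Let $W^1$ and $W^2$ each have the law of $W$ and coincide on $B(p,3n)$. Except with a negligible probability $\eta_n$, the images $\Phi(W^1)$ and $\Phi(W^2)$ coincide on $B(p,2n)$, and both satisfy the second folding condition around $p$ at radii $n$ and $\lfloor n/2\rfloor$. The bound $\eta_n$ depends neither on $p$ nor on the coupling.

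On this event, agreement on $B(p,n)$ defines a bijection $\beta_{p,n}$ between the two sets of sheets. It is already determined by agreement on $B(p,n/2)$. Thus, whenever both matchings exist,
$$B(p,n/2)\subset B(q,k)\quad\Longrightarrow\quad\beta_{p,n}=\beta_{q,k}. \tag{2}$$

**Step 2: Matching at infinity.** Let $W'$ be an independent copy of $W$. For a finite box $Q$, let $W^Q$ equal $W$ on $Q$ and $W'$ elsewhere.

Compare $W^Q$ with $W'$. By the Borel–Cantelli lemma, $\beta_{p,\lfloor|p|/4\rfloor}$ exists for all but finitely many $p$. By (2), these matchings agree at neighboring sites far from the origin. Since $d\ge2$, the complement of a large box is connected, so they all agree outside such a box. It follows that each sheet over $\Phi(W')$ differs in only finitely many sites from exactly one sheet over $\Phi(W^Q)$.

Number the sheets over $\Phi(W')$ measurably, and let $Z^{Q,i}$ be the partner of the $i$-th one. It is a function of $W|_Q$ and $W'$.

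**Step 3: Independence of the box.** We claim that there is a negligible sequence $\eta'_n$ such that, whenever $B(p,3n)\subset Q\subset Q'$,
$$\mathbb P\big(Z^{Q,i}_p\ne Z^{Q',i}_p\text{ for some }i\big)\le\eta'_n. \tag{3}$$
We pass from $Q$ to $Q'$ by moving the $2d$ faces one at a time, so it suffices to treat one move. In that case $W^Q$ and $W^{Q'}$ coincide on a coordinate half-space containing $Q$.

Let $u$ be a sufficiently large fixed multiple of the coordinate vector pointing into this half-space, with $|u|\ge2$. Then the half-space contains $B(p+tu,3(n+t))$ for all integers $t\ge0$. All matchings $\beta_{p+tu,\,n+t}$ exist except with probability $\sum_t\eta_{n+t}$. For $n\ge2|u|$ they are equal, by (2). The balls $B(p+tu,n+t)$ eventually avoid any finite set, so for large $t$ these matchings pair $Z^{Q,i}$ with $Z^{Q',i}$. The same then holds for $t=0$, which proves (3).

Let $Q_k=[-k,k]^d$. By (3) and Borel–Cantelli, $Z_p^{Q_k,i}$ is eventually constant in $k$. Denote its limit by $Z^i_p(W,W')$. By (3), this limit agrees with a function of $W|_{B(p,n)}$ and $W'$ except with negligible probability, uniformly in $p$.

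By Step 1 and Borel–Cantelli, for all large $k$ the fields $Z^{Q_k,i}$ agree with the sheets over $\Phi(W)$, in some order, on a ball around $0$ of radius proportional to $k$. Pass to a subsequence on which the order is constant. This shows that $Z^1,\dots,Z^m$ enumerate the sheets over $\Phi(W)$.

**Step 4: Removing $W'$.** Let $W''$ be a third independent copy. There is a random permutation $\sigma$ with
$$Z^i(W,W')=Z^{\sigma(i)}(W,W'').$$
For any $p$, it can be read from the restrictions to $B(p,n)$, up to negligible error. These restrictions are in turn approximated by functions of $W|_{B(p,2n)}$, $W'$ and $W''$. Taking two distant sites $p$, Lemma A.1 shows that $\sigma$ depends only on $(W',W'')$.

Fix a typical value $w''$ and put $T^iW=Z^i(W,w'')$. Then $T^iW=Z^{\sigma^{-1}(i)}(W,W')$, where $\sigma$ now depends only on $W'$. So $(T^iW)_p$ agrees with a function of $W|_{B(p,n)}$ and $W'$ up to a uniformly negligible error. For each $p$ and $n$ separately, fix a value of $W'$ whose conditional error is at most the average. This shows that $T^i$ is quasi-local.

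**Step 5: Encodable fields.** Let $Y$ have encoder $E$ and decoder $D$, and apply the above to $\Phi\circ D$. The fields $T^iE(Y,\xi)$ enumerate the sheets over $\Phi(Y)$ and are quasi-local in $(Y,\xi)$.

Compare this enumeration with a measurable numbering that depends only on $Y$. For any $p$, the permutation between the two is approximated by a function of $Y$ and $\xi|_{B(p,2n)}$. By Lemma A.1 it does not depend on $\xi$, and so neither does $T^iE(Y,\xi)$. Fixing $\xi$ for each $p$ and $n$ as before gives quasi-locality in $Y$.

**Step 6: Uniqueness.** Let $T$ be any quasi-local choice of a sheet, and write $Y=D(W)$. The index of $TY$ in our enumeration is approximated by a function of $W$ near any prescribed site. By Lemma A.1 it is constant. ∎

## B The extended symmetry group

### B.1 Proof of Theorem 1

Let $\lambda$ be the law of $Z$. The moved field $Y_p=Z_{\gamma^{-1}p}$ is encodable, and $\gamma X$ is a quasi-local function of $Y$ with law $\mu$. By Lemma A.2, $\gamma$ has exactly $m$ lifts, and they enumerate the sheets over $\gamma X$.

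**Preservation of the law.** As a factor of an i.i.d. field, $\lambda$ is ergodic under every finite-index subgroup of $\mathbb Z^d$. The conditional mass of the atom $Z$ given $X$ is translation invariant, hence constant. All sheets therefore have mass $1/m$. Since $\gamma X$ has law $\mu$, we obtain
$$\lambda=\frac1m\sum_{T\text{ lifts }\gamma}T_*\lambda .$$
Let $\tau_t$ denote the shift by $t$, and let $g$ be the linear part of $\gamma$. The rule $T\mapsto\tau_{gt}T\tau_t^{-1}$ is an action of $\mathbb Z^d$ on the $m$ lifts of $\gamma$. Each $T_*\lambda$ is thus invariant under a finite-index subgroup. It is also absolutely continuous with respect to $\lambda$, so ergodicity gives $T_*\lambda=\lambda$.

**Group structure.** Lifts can now be composed, and a lift of $\gamma'$ after a lift of $\gamma$ is a lift of $\gamma'\gamma$. The lifts of the identity form a finite monoid $K$. Its elements preserve $\lambda$, so $T_1S=T_2S$ implies $T_1=T_2$. Hence $K$ is a group. If $T$ lifts $\gamma$ and $T'$ lifts $\gamma^{-1}$, then $TT'$ and $T'T$ lie in $K$, so $T$ is invertible. This gives (1).

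**Dependence on $\mu$ alone.** Let $\pi'(Z')$ be a second presentation of $\mu$. Lemma A.2 and the ergodicity argument above give quasi-local, law-preserving maps $S:Z\to Z'$ and $S':Z'\to Z$ which select sheets over the same image. The composites $S'S$ and $SS'$ lift the identity, so $S$ has a quasi-local inverse. Conjugation by $S$ identifies the two extensions. ∎

### B.2 The latent field as a regular feature field

For the remaining proofs we store $Z$ redundantly. Locate $a\in\widetilde\Gamma$ at the site $a0$, and define
$$\widehat Z(a)=\big((a^{-1}Z)_0,\ (a^{-1}X)_0\big).$$
Every lift is a shift composed with one of the finitely many lifts of elements of $G$. Hence $Z\mapsto\widehat Z$ is quasi-local. Conversely, $Z_p$ is the first component of $\widehat Z(\tau_p)$. The field $\widehat Z$ has the following properties.

1. It is encodable. From now on, $E$ and $D$ denote its encoder and decoder.
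2. The group $\widetilde\Gamma$ acts on it by permuting coordinates, $(b\widehat Z)(a)=\widehat Z(b^{-1}a)$, and preserves its law $\widehat\lambda$.
3. The image is given by an equivariant pixelwise readout. Namely, $X_p$ is the average of $\rho(g_a)\widehat Z(a)_2$ over all $a$ located at $p$. Here $g_a$ is the linear part of $a$, and the subscript $2$ selects the second component.
4. Except with negligible probability, the orbit $K\widehat Z|_{B(p,n)}$ equals a function of $X|_{B(p,4n)}$ and has $m$ distinct restrictions to $B(p,n/2)$.

For the last property, decode the sheets $KZ$ on $B(p,2n)$ and apply the local approximation of $Z\mapsto\widehat Z$ to each. Every $\kappa Z$ with $\kappa\in K$ has law $\lambda$, so all errors are negligible.

## C Sufficiency of a splitting

Let $\Delta\le\widetilde\Gamma$ be a subgroup whose image in $\Gamma$ contains $\mathbb Z^d$. We construct a $\Delta$-equivariant generator with noise indexed by $\Delta$ and radius $O(n^2)$. Its error on $B(0,L)$ will be at most $L^d\varepsilon_n$, with $\varepsilon_n$ negligible.

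Choosing $n$ polylogarithmic in $L/\delta$ then proves Theorem 3 for $\Delta=\widetilde\Gamma$. It proves Theorem 2(a) when $\Delta$ is mapped isomorphically onto $\Gamma_H$.

### C.1 Reset moves

Put $r=10n^2$. The *exact move* $M$ acts on a configuration $z$, using fresh randomness $\xi$ and an independent i.i.d. code $W'$. It forms
$$w=W'\ \text{ on }B(0,r),\qquad w=E(z,\xi)\ \text{ elsewhere},$$
and returns $D(w)$. If $z$ has law $\widehat\lambda$, then $w$ is i.i.d. with the law of the code. So $M$ preserves $\widehat\lambda$.

The *truncated move* $M_n$ leaves the sites outside $B(0,r+n)$ unchanged. At the other sites it performs the same computation, with $E$ and $D$ replaced by their approximations of radius $n$. For every input $z$:

- the output at $p$ depends on $z$ only through $z|_{B(p,2n)}$;
- the output at $p$ does not depend on $z$ at all if $|p|\le r-n$.

If $z$ has law $\widehat\lambda$, then $M_n$ and $M$ return the same entire configuration except with negligible probability. Inside $B(0,r+n)$ this follows from a union bound over polynomially many sites. At a site $p$ outside this ball, $w$ and $E(z,\xi)$ have the same law and coincide on every ball around $p$ of radius less than $|p|-r$. Since $D(E(z,\xi))=z$, the probability that $D(w)_p\ne z_p$ is negligible in $|p|-r$. The sum over these sites is negligible in $n$.

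The exact and truncated moves *at* $a\in\Delta$ are $aMa^{-1}$ and $aM_na^{-1}$. By property 2 of Appendix B.2, they have the same properties around the center $a0$.

### C.2 The generator

Start from a constant configuration and run $n$ rounds. In each round, propose every $a\in\Delta$ independently with probability $r^{-d}$. Accept a proposal if no other proposal of the round is located within distance $10r$. Apply the truncated moves at all accepted elements. They read and write in disjoint balls, so their order is irrelevant. After the last round, apply the readout.

All randomness belonging to $a$, including the fields $\xi$ and $W'$ of its moves, is taken from $U_a$. The procedure is therefore $\Delta$-equivariant. In one round, the new value at $p$ depends on the old values within distance $2n$ and on the noise within distance $12r$. The radius is thus at most $12r+2n^2$.

### C.3 Accuracy

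Call a site $p$ *erased* if some accepted move is centered within $r/2$ of it. After this move, the configuration on $B(p,r/2-n)$ no longer depends on the initial one. The final value at $p$ depends on this intermediate configuration only through the smaller ball $B(p,2n^2)$. So the final value at an erased site does not depend on the initial configuration.

Every site carries the same finite, positive number of elements of $\Delta$. In each round, with probability at least some constant $c>0$, there is exactly one proposal within $11r$ of $p$, and it lies within $r/2$. Hence $p$ fails to be erased with probability at most $(1-c)^n$.

Now condition on the proposals. Only moves centered within $L+2r$ of the origin can influence the final values on $B(0,L)$. There are at most $Cn(L+r)^d$ of them. Run these moves one after another from an independent initial sample of $\widehat\lambda$.

With exact moves, the law is $\widehat\lambda$ at every step. By a union bound, the truncated run agrees with the exact run except with probability $Cn(L+r)^d\varepsilon'_n$, where $\varepsilon'_n$ is negligible. The truncated run also agrees with our generator at all erased sites of the window. The total variation distance on $B(0,L)$ is therefore at most
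$$Cn(L+r)^d\varepsilon'_n+CL^d(1-c)^n\ \le\ L^d\varepsilon_n$$
for a negligible sequence $\varepsilon_n$. ∎

## D Necessity of a splitting

We prove Theorem 2(b). Assume that (1) does not split over $H$, and let $\widetilde\Gamma_H$ be the preimage of $\Gamma_H$. Let $F$ be an $H$-steerable generator of radius $R$, with $R$ larger than a suitable constant. No constant below depends on $F$ or $R$.

### D.1 A local test

Define a decoder $\operatorname{Dec}_p(x)$ as follows. Suppose that, given $X|_{B(p,4R)}=x|_{B(p,4R)}$, one value of the orbit $K\widehat Z|_{B(p,R)}$ has conditional probability greater than $\frac12$. Suppose also that this value has $m$ distinct restrictions to $B(p,R/2)$. Then $\operatorname{Dec}_p(x)$ is this orbit. Otherwise it is empty. By property 4 of Appendix B.2, $\operatorname{Dec}_p(X)$ is the true orbit except with a negligible probability $\varepsilon_R$.

The joint law of $(X,\widehat Z)$ is $\widetilde\Gamma$-invariant. Hence, for almost every patch,
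$$\operatorname{Dec}_{ap}(ax)=a\operatorname{Dec}_p(x),\qquad a\in\widetilde\Gamma. \tag{4}$$
We declare the decoder empty on an invariant null set of patches, so that (4) holds for all $x$.

For a finite set of sites $A$, let $\operatorname{Lift}(x,A)$ be the set of latent patterns on $\bigcup_{p\in A}B(p,R)$ whose restriction to each $B(p,R)$, $p\in A$, belongs to $\operatorname{Dec}_p(x)$. The true latent field is such a pattern whenever all decoders are correct. Therefore
$$\mathbb P\big(\operatorname{Lift}(X,A)=\varnothing\big)\le|A|\,\varepsilon_R. \tag{5}$$

If $A$ is connected by steps of length at most $R/2$, such a pattern is determined by its restriction to one ball. In this case $\operatorname{Lift}(x,A)$ is either empty or a *$K$-torsor*, that is, a set on which $K$ acts freely and transitively.

### D.2 Running the generator on a complex

The group $\Gamma_H$ is finitely presented. It is thus the fundamental group of a finite connected simplicial complex of dimension at most two. Let $\mathcal C$ be the universal cover. Then $\Gamma_H$ acts freely on the simplices of $\mathcal C$, with a finite number $q$ of orbits. Distinct faces of one simplex lie in distinct orbits.

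**Placing the simplices.** Let $v_1,\dots,v_s$ represent the orbits of vertices. Choose $u_1,\dots,u_s\in\mathbb Z^d$ such that, for every simplex $\{\gamma_0v_{i_0},\dots,\gamma_jv_{i_j}\}$, the points $g_0u_{i_0},\dots,g_ju_{i_j}$ are affinely independent. Here $g_k$ is the linear part of $\gamma_k$. This is possible because the indices $i_0,\dots,i_j$ are distinct and $j\le2\le d$, so only finitely many proper algebraic subsets have to be avoided.

For a large integer $N$, place the vertex $\gamma v_i$ at $\gamma(Nu_i)$. This equivariantly assigns a Euclidean simplex $|\alpha|$ to each simplex $\alpha$. For each orbit representative, $N^{-1}|\alpha|$ converges to a nondegenerate simplex as $N\to\infty$. Hence there is a constant $\kappa\ge1$ such that, for large $N$:

- each vertex of an edge or triangle has distance at least $N/\kappa$ from the opposite face;
- a point within distance $r$ of two edges of a triangle is within $\kappa r$ of their common vertex.

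Let $\ell$ be the covering radius of the lattice. Put $r=5R+\ell$ and $N=\lceil3\kappa^2r\rceil$.

**Gluing the noise.** Draw independent noise fields $U^\alpha$ for the orbit representatives, and extend them by $U^{\gamma\alpha}=\gamma U^\alpha$. Define a patchwork $\overline U^\alpha$ according to the location of each noise variable:

- within $\kappa r$ of a vertex $v$ of $\alpha$, use $U^v$;
- otherwise, within $r$ of an edge $e$ of $\alpha$, use $U^e$;
- otherwise, use $U^\alpha$.

By the choice of $\kappa$ and $N$, this rule is unambiguous. Moreover, for each face $\beta\subset\alpha$, the fields $\overline U^\beta$ and $\overline U^\alpha$ coincide within distance $r$ of $|\beta|$. The faces of $\alpha$ lie in distinct orbits, so $\overline U^\alpha$ is i.i.d. uniform noise. Finally, $\overline U^{\gamma\alpha}=\gamma\overline U^\alpha$.

Let $A_\alpha$ be the set of sites within distance $\ell$ of $|\alpha|$. It is connected by steps of length at most $3\ell\le R/2$. Define
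$$P_\alpha=\operatorname{Lift}\big(F(\overline U^\alpha),A_\alpha\big).$$
For $p\in A_\beta$, the decoder at $p$ depends only on the noise within distance $\ell+4R+R=r$ of $|\beta|$. Restriction therefore defines $K$-equivariant maps $P_\alpha\to P_\beta$ for $\beta\subset\alpha$. By (4) and the equivariance of $F$, an element $a\in\widetilde\Gamma_H$ over $\gamma$ almost surely maps $P_\alpha$ bijectively onto $P_{\gamma\alpha}$, compatibly with restrictions.

### D.3 The lower bound

Suppose that all $P_\alpha$ are nonempty. Then they are $K$-torsors and all restriction maps are bijections, so they define a covering of $\mathcal C$. As $\mathcal C$ is simply connected, an element of one $P_\alpha$ extends uniquely to a family $(z_\beta\in P_\beta)_\beta$ compatible with all restrictions. The set $P$ of these families is therefore a $K$-torsor.

The group $\widetilde\Gamma_H$ acts on $P$, extending the free and transitive action of $K$. The stabilizer of a point of $P$ is thus mapped isomorphically onto $\Gamma_H$. This is a splitting, contrary to our assumption.

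Hence, almost surely, $P_\alpha$ is empty for at least one of the $q$ representatives. For some representative $\alpha$, the set $A=A_\alpha\subset B(0,CR)$ consequently satisfies
$$\mathbb P\big(\operatorname{Lift}(F(U),A)=\varnothing\big)\ \ge\ 1/q. \tag{6}$$

Given $\delta<1$, choose $J$ with $(1-1/q)^J<(1-\delta)/2$. Take $J$ translates of $A$ at mutual distances greater than $10R$. Together with their $4R$-neighborhoods, they fit into a ball $B(0,C_\delta R)$. Consider the event that the image has a lift over each of them.

Under the generator, the $J$ tests use disjoint noise. By (6), the event has probability less than $(1-\delta)/2$. Under $\mu$, by (5), its probability is at least $1-JC'R^d\varepsilon_R$, which exceeds $(1+\delta)/2$ for large $R$. The total variation distance on $B(0,C_\delta R)$ is thus greater than $\delta$.

A generator of smaller radius is also a generator of radius $R$. Taking $R=\lfloor L/C_\delta\rfloor$ gives $R_H(L,\delta)>\lfloor L/C_\delta\rfloor$ for all large $L$.

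### D.4 The matching upper bound

Let each $U_\gamma$ encode a priority and an independent sample $X^\gamma$ of $\mu$. At the site $p$, output $(\gamma X^\gamma)_p$ for the index $\gamma$ of highest priority located in $B(p,R)$. This is an $H$-steerable generator of radius $R$.

For $R\ge2L$, the highest priority in $B(0,R+L)$ is located in $B(0,R-L)$ with probability $1-O(L/R)$. All sites of $B(0,L)$ then select the same $\gamma$, and given the priorities, $\gamma X^\gamma$ has law $\mu$. Hence $R_H(L,\delta)=O(L/\delta)$. ∎
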